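# Tight Bounds on Model-Size-Independent Prediction with Subpath Kernel for Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel machine for trees can be evaluated without visiting its support vectors one by one. For the subpath kernel, Kimura and Kashima (2012) achieved $O(n^2)$ time for an $n$-node input, whatever the total size $N$ of the support vectors; for strings, $O(n)$ time suffices. We determine how far a bound independent of $N$ can be improved, when the alphabet is large and coefficients of both signs are allowed.

If support vectors can be inserted in $N^{o(1)}$ amortized time, quadratic time is necessary. For every tree shape and all sufficiently large $N$, a deterministic classifier must in the worst case probe as many memory cells as the input has subpaths. The explicit feature vector attains this number. For exact values with $O(\log N)$-bit coefficients and polylogarithmic insertion time, the bound holds up to a factor $1-o(1)$ whenever $n=o(\log N/\log\log N)$.

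If the model is fixed and occupies $N^{1+o(1)}$ words, the optimal bound independent of $N$ is $\Theta(n\log n)$. All lower bounds are unconditional and hold in the cell-probe model.

## 1. Introduction

### 1.1. Prediction with kernels for structured data

Kernels for sequences and trees count common substructures. They are attractive because the count can often be obtained much faster than the substructures can be listed. A string of length $n$ has $n(n+1)/2$ substrings, yet the kernel that compares all of them takes linear time (Vishwanathan & Smola, 2003).

For strings, this saving extends to prediction. Once the support vectors have been indexed, a new string is evaluated in $O(n)$ time, however many support vectors there are (Teo & Vishwanathan, 2006).

### 1.2. Prediction with the subpath kernel

The subpath kernel of Kimura et al. (2011) compares the vertical paths of two rooted unordered trees. Kimura and Kashima (2012) computed it in linear time. They also gave a prediction algorithm whose time does not depend on the support vectors, but its worst-case bound is $O(n^2)$. This is of the same order as the number of subpaths.

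Two questions arise. Can prediction for trees be made linear, as it is for strings? Can any saving be kept in online learning, where a learner such as the kernel perceptron adds support vectors between predictions?

### 1.3. Proposed methods

Table 1 summarizes the answers.

*Table 1.* Optimal prediction time among bounds that hold for every model size $N$. Labels range over $\{1,\dots,N\}$, and coefficients may have either sign.

| Setting | Strings | Trees |
|---|---|---|
| Fixed model, $N^{1+o(1)}$ words | $O(n)$ (known) | $\Theta(n\log n)$ |
| Insertions in $N^{o(1)}$ amortized time | $\Theta(n^2)$ | $\Theta(n^2)$ |

The difficulty in the lower bounds is that subpaths overlap. An input has only $n$ labels and yields a single answer, so one probe might serve many subpaths. We rule this out in two ways. For exact values, we hide the probed cells in a random set and measure what that set reveals about each label. For signs, we define the cells *owned* by a part of the input, and show that all other probes can be simulated from a short message.

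### 1.4. Contributions

Let $h$ be the height of the input and $P$ its number of subpaths. The lower bounds below use large alphabets and signed coefficients.

1. For a fixed model, we give $O(n\log(h+1))$ prediction time in linear space (Section 3).
2. With polylogarithmic insertion time and cell size, exact prediction with $O(\log N)$-bit coefficients needs $(1-o(1))P$ probes for every shape with $n=o(\log N/\log\log N)$. For strings, the bound fails when $n$ grows faster than $\log N/\log\log N$ (Section 4).
3. For every fixed shape, large $N$, and insertion time $N^{o(1)}$, finding the sign needs $P$ probes even with coefficients $\pm1$. It needs $P/2$ probes if error $1/3$ is allowed (Section 5).
4. For fixed $n$ and large $N$, finding the sign for a fixed model in near-linear space needs $\Omega(n\log h)$ probes (Section 6).

## 2. Subpath Kernel and Model of Computation

The root of a tree has depth 1, and the height is the largest depth. A *subpath* runs from a node up to one of its ancestors, possibly the node itself. Its labels are read upward. A *shape* $\tau$ is an unlabeled rooted tree. It has $P(\tau)=\sum_v\mathrm{depth}(v)\le n^2$ subpaths.

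Let $\mathrm{num}(T,z)$ be the number of subpaths of $T$ that spell $z$, and fix $0<\lambda\le1$. A *model* consists of support vectors $T_i$ with coefficients $\alpha_i$. Prediction evaluates

$$f(T)=\sum_i\alpha_iK(T_i,T)=\sum_{z}\lambda^{|z|}\,\omega(z)\,\mathrm{num}(T,z),\qquad \omega(z)=\sum_i\alpha_i\,\mathrm{num}(T_i,z).$$

We call $\omega(z)$ the *weight* of $z$. *Classification* decides whether $f(T)>0$. A model has at most $N$ nodes in total, and labels lie in $[N]=\{1,\dots,N\}$.

Upper bounds use a word RAM with $\Theta(\log N)$-bit words and unit-cost arithmetic on weights. Lower bounds use the cell-probe model (Yao, 1981). Cells have $w\ge\log N$ bits, and only accesses to cells are charged. Random coins are free. Error probabilities refer to each fixed model, or insertion sequence, and each fixed input. Logarithms are binary.

An *online* structure starts with the empty model, has $w$-bit addresses, and accepts insertions $(T_i,\alpha_i)$. It has amortized insertion time $t_u\ge1$ if any $k$ insertions of trees with at most $n$ nodes cost at most $kt_u$ probes in expectation.

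All our hard models are built from paths by the following lemma.

**Lemma 1** *Inserting at most four paths, each with at most $|s|$ nodes and coefficient $\pm\alpha$, adds $\alpha$ to $\omega(s)$ and changes no other weight.*

**Proof.** If $|s|=1$, insert $s$ with coefficient $\alpha$. Otherwise write $s=azb$ for labels $a,b$. Insert $azb$ and $z$ with coefficient $\alpha$, and $az$ and $zb$ with coefficient $-\alpha$, omitting $z$ if it is empty. By inclusion and exclusion, only the subpath containing both ends remains. ∎

## 3. Fast Prediction for a Fixed Model

We first improve the quadratic bound by combining known indexing tools.

**Theorem 1** *A fixed model can be stored in $O(N)$ words so that prediction for a tree with $n$ nodes and height $h$ takes $O(n\log(h+1))$ worst-case time.*

**Proof.** Let $S_v$ be the string from node $v$ to its root. The suffix tree (ST) is the compacted trie of these strings over all support vectors (Shibuya, 2003). Its $O(N)$ nodes are the empty string, the strings $S_v$, and their pairwise longest common prefixes. If $cb$ is a node and $c$ is a label, then $b$ is a node. The *locus* of $z$ is the shortest node with prefix $z$. We prepare the ST for constant-time lowest common ancestor (lca) and level ancestor queries (Bender & Farach-Colton, 2000; 2004).

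For an input node $v$, let $z_v$ be the longest prefix of $S_v$ that occurs in the model. Then $f(T)=\sum_v\Phi(z_v)$, where $\Phi(z)$ sums $\lambda^{|y|}\omega(y)$ over the nonempty prefixes $y$ of $z$. The weight is constant along an edge of the ST. We store $\Phi$ and $\omega$ at the nodes, together with the partial sums of $\lambda^i$. Then $\Phi(z)$ follows in constant time from the length and locus of $z$. We compute these from the root of $T$ downward.

For a label $c$, let $M_c=\{b: cb\text{ is a node}\}$, and let $R_c$ contain the nodes of $M_c$ and their ancestors. The set $M_c$ is closed under lca. Hence each $u\in R_c$ has a unique highest descendant $b(u)\in M_c$, possibly $u$ itself. Nodes with the same $b(u)$ form a vertical *segment* with bottom $b(u)$. The parent of the top of a segment, if any, lies in $M_c$. There are $\sum_c|M_c|=O(N)$ segments.

Let $v$ have label $c$, and let its parent have match $z$ with locus $u$. At the root, $z$ is empty. If $c$ does not occur in the model, $z_v$ is empty. Otherwise let $u'$ be the deepest ancestor of $u$ in $R_c$. A string $cy$ occurs exactly when the locus of $y$ lies in $R_c$. Thus $z_v$ has length $1+\min(|z|,|u'|)$ and locus $c\,b(u')$.

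Number the levels of the ST from 1. The *handle* of a segment is its node whose level is divisible by the largest power of two. A perfect hash table (Fredman et al., 1984) maps $(c,\text{handle})$ and $(c,\text{top})$ to the bottom $b$ and the node $cb$.

**Algorithm 1** Finding the deepest ancestor $b^*$ of $u$ in $M_c$

1. Set $lo=0$ and $hi=\mathrm{level}(u)$.
2. While $lo<hi$, take the $i\in(lo,hi]$ divisible by the largest power of two, and look up the level-$i$ ancestor of $u$ as a handle. If this returns a bottom $b$ that is an ancestor of $u$, set $lo=\mathrm{level}(b)$. Otherwise set $hi=i-1$.
3. Return the level-$lo$ ancestor, or "none" if $lo=0$.

No ancestor of $u$ deeper than $hi$ is ever in $M_c$. Indeed, suppose that an ancestor at level at least $i$ is in $M_c$. The segment through the level-$i$ ancestor then lies on the path to $u$, with levels inside $(lo,hi]$. Its handle is at level $i$, so the lookup succeeds.

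Each iteration lowers the largest power of two that divides a member of the interval. Since $\mathrm{level}(u)\le|z|+1\le h$, there are $O(\log(h+1))$ iterations.

If $b^*=u$, then $u'=u$. Otherwise consider the child of $b^*$ toward $u$, or the root if $b^*$ does not exist. If it is the top of a segment with bottom $b$, then $u'=\mathrm{lca}(u,b)$ and $b(u')=b$. If not, $u'=b^*$. ∎

Tabulating $u'$ and $c\,b(u')$ for all pairs $(u,c)$ gives $O(n)$ time with $O(N|\Sigma|)$ words over an alphabet $\Sigma$. A superlinear lower bound for fixed models therefore needs both a space restriction and a large alphabet.

## 4. Lower Bound for Online Prediction

**Theorem 2** *Let $\tau$ be any shape with $n$ nodes. Suppose that an online structure accepts integer coefficients of absolute value at most $N^2$ and always returns $f(T)$ exactly. Then, for some insertion sequence and some input of shape $\tau$, its expected number of probes is at least*

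$$\Bigl(1-\frac{12\,n\log(2nt_uw)}{\log N}\Bigr)P(\tau).$$

### 4.1. A hard sequence of insertions

Write $P=P(\tau)$ and $\sigma=\lfloor(N/8n^3)^{1/n}\rfloor$. Give the nodes of $\tau$ disjoint alphabets of size $\sigma$. A *query* $q$ labels each node $v$ with a symbol $q_v$ from its alphabet.

For a subpath $\pi$ of $\tau$, let $q_\pi$ be the string it spells. Its $\sigma^{|\pi|}$ possible values are the *patterns* of $\pi$. Different subpaths have different patterns, and

$$f(q)=\sum_\pi\lambda^{|\pi|}\omega(q_\pi).\qquad(1)$$

We perform $2\sigma^n$ *rounds*. In a round, every subpath takes its next pattern in a fixed cyclic order, and we replace the weight of that pattern by a fresh random value using Lemma 1. This needs at most $8P\sigma^n$ insertions and $8n^3\sigma^n\le N$ nodes.

We stop after a uniformly random number of rounds in $(\sigma^n,2\sigma^n]$ and ask a uniform query. Let $Z$ comprise the stopping time, all drawn weights, and the coins of the structure. Two facts will be used.

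**(A)** The last $k\le\sigma^n$ rounds write at most $8Pt_uk$ cells in expectation. This holds because each round is among them with probability at most $k/\sigma^n$.

**(B)** The final weights of the patterns of $\pi$ are drawn in the last $\sigma^{|\pi|}$ rounds. Let $Z_\pi$ be $Z$ without these draws. The draws are independent of each other and of $Z_\pi$, and $Z_\pi$ determines the memory before those rounds.

### 4.2. Proof of Theorem 2

We may assume $\log N>12n\log(2nt_uw)$, which gives $\log\sigma\ge(\log N)/2n$. Draw weights uniformly from $\{0,\dots,N^2-1\}$.

Fix a length $\ell$ between 1 and the height of $\tau$. Let $n_\ell$ be the number of nodes of depth at least $\ell$, so that $\sum_\ell n_\ell=P$. Let $A_\ell$ be the set of cells written in the last $\sigma^\ell$ rounds but not in the last $\sigma^{\ell-1}$. Let $F(q)$ be the set of cells of $A_\ell$ that $q$ probes, and put $t_\ell=\mathbb E|F(q)|$. We prove

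$$t_\ell\ge n_\ell\Bigl(1-\frac{\log(54n^2t_uw)}{\log\sigma}\Bigr).\qquad(2)$$

The sets $A_\ell$ are disjoint and $\log(54n^2t_uw)\le6\log(2nt_uw)$, so summing (2) proves the theorem. Put $\rho=t_\ell/n_\ell$. We may assume $\rho\le1$.

*Hiding the probes.* Let $W$ contain each cell of $A_\ell$ independently with probability $1/\sigma$, and put $Y=W\cup F(q)$. Given $q$ and $Z$, the law of $Y$ is that of $W$ conditioned on an event of probability $\sigma^{-|F(q)|}$. Its relative entropy from the law of $W$ is $|F(q)|\log\sigma$. Hence $I(q;Y\mid Z)\le t_\ell\log\sigma$.

Order the nodes so that ancestors come first. The chain rule gives

$$\sum_v\bigl(\log\sigma-H(q_v\mid q_{<v},Y,Z)\bigr)\le t_\ell\log\sigma.$$

All terms are nonnegative, so the term of some node $v$ of depth at least $\ell$ is at most $\rho\log\sigma$. Let $\pi$ be the subpath of length $\ell$ starting at $v$, and write $q_\pi=q_vx$. Since $x$ is part of $q_{<v}$,

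$$H(q_v\mid x,Y,Z)\ge(1-\rho)\log\sigma.$$

Let $R(x,Y)$ be the set of labels $c$ for which some query $q'$ has $q'_\pi=cx$ and $F(q')\subseteq Y$. This set contains $q_v$. The entropy above is therefore at most $\mathbb E\log|R(x,Y)|$, and Jensen's inequality gives $\mathbb E|R(x,Y)|\ge\sigma^{1-\rho}$.

*A small set of cells that serves many patterns.* For each of the $\sigma^{\ell-1}$ values of $x$, draw a uniform query $q^x$ with that value. Let $C$ be the union of $W$, all the sets $F(q^x)$, and the cells written in the last $\sigma^{\ell-1}$ rounds. By (A),

$$\mathbb E|C|\le(16Pt_u+t_\ell)\,\sigma^{\ell-1}\le17n^2t_u\sigma^{\ell-1}.$$

Call a pattern of $\pi$ *served* if some query $q'$ spelling it has $F(q')\subseteq C$. Let $r$ be the number of served patterns. Then

$$\mathbb E\,r\ge\sum_x\mathbb E\bigl|R(x,W\cup F(q^x))\bigr|\ge\sigma^{\ell-\rho}.$$

*Encoding.* We describe the final weights of the patterns of $\pi$ to a decoder who knows $Z_\pi$. The message has three parts:

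1. the addresses and contents of the cells in $C$;
2. one witnessing query $q'$ for each served pattern;
3. the weights of the remaining patterns, written as one integer.

The decoder builds the earlier memory by (B) and overwrites the cells of $C$. Only cells of $A_\ell\setminus C$ can now be wrong, and no listed query probes one. The decoder thus obtains $f(q')$ for every listed query. All terms of (1) except that of $\pi$ are known from $Z_\pi$, so this reveals $\omega(q'_\pi)$.

We make the two lists self-delimiting with one bit per entry and one terminating bit. A query then takes at most $\lceil n\log\sigma\rceil+1\le\log N$ bits. The message length is at most

$$3w|C|+r\log N+2(\sigma^\ell-r)\log N+3.$$

Its expectation is at least the entropy $2\sigma^\ell\log N$. Consequently,

$$\sigma^{\ell-\rho}\le\mathbb E\,r\le3w\,\mathbb E|C|+3\le54n^2t_uw\,\sigma^{\ell-1},$$

which is (2). ∎

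### 4.3. Matching upper bounds

Store the weights $\omega(z)$ explicitly in a trie with dynamic perfect hashing (Dietzfelbinger et al., 1994). For a tree with $P$ subpaths, prediction takes $O(P)$ time and insertion takes $O(P)$ expected amortized time. With integer coefficients and $w=\Theta(n\log N)$, a string can be its own address, and prediction takes at most $P$ probes. The leading constant in Theorem 2 is therefore optimal.

The range of $n$ is also optimal for strings. Take $\lambda=1$, and apply the logarithmic method (Bentley & Saxe, 1980) with base $\log N$ to the linear-space, linear-time string predictor. This keeps $O(\log N/\log\log N)$ fixed models. Insertion costs $O(n\log^2N)$ amortized probes, and prediction costs $O(n\log N/\log\log N)$. The latter is $o(P)$ once $n$ grows faster than $\log N/\log\log N$.

## 5. Lower Bound for Online Classification

The preceding proof needs an answer with more bits than the query. A perceptron uses coefficients $\pm1$ and asks only for a sign. We show that this does not help when $N$ is large.

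**Theorem 3** *Fix a shape $\tau$ with $n$ nodes and $0\le\delta<1/2$, and let $N$ be sufficiently large. Suppose that an online structure for coefficients $\pm1$ has $t_u,w\le N^{1/(50n^3)}$. If it classifies every input of shape $\tau$ with at most $t$ probes and error probability at most $\delta$, then*

$$t\ge\frac{1-2\delta}{1-\delta}\,P(\tau).$$

*In particular, a deterministic structure has $t\ge P(\tau)$.*

The tools in Sections 5.1 and 5.2 are used again in Section 6.

### 5.1. Owned cells

Fix a memory and a deterministic query algorithm that probes at most $t\ge1$ cells, none twice. For a parameter $\sigma$, put

$$\theta=\sigma^{-1/10},\qquad p=\sigma^{-1/(20t)},\qquad\text{so that }\theta=p^{2t}.$$

A *view* is a finite family $(\mu_e)_{e\in E}$ of distributions on a finite set of queries. Typically $e$ fixes one part of the query. We use three terms:

- A cell is *heavy* for $e$ if a query drawn from $\mu_e$ probes it with probability at least $\theta$.
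- A cell is *popular* if it is heavy for more than $\sqrt\sigma$ elements of $E$.
- The element $e$ *owns* the cells that are heavy for it and not popular.

Each $e$ has at most $t/\theta$ heavy cells. Hence a view has at most $|E|\,t\sigma^{-2/5}$ popular cells.

**Lemma 2** *Let $e,e'$ be random indices of two views, with $\Pr[e'=z\mid e]\le\gamma$ for all $z$. They own a common cell with probability at most $\gamma t\sigma^{3/5}$.*

**Proof.** The index $e$ owns at most $t/\theta$ cells. Each of them is owned by at most $\sqrt\sigma$ values of $e'$. ∎

### 5.2. Simulation that pays only for owned cells

A *$p$-sample* contains each address independently with probability $p$. Distances between distributions are in total variation.

**Lemma 3** *Let $0<p<1$, let $\nu$ be a distribution on a finite set, and let $\Lambda$ be a subset. Assign an address to each element of $\Lambda$ so that no address receives mass above $p^2$. For a $p$-sample $W$, let $\Lambda_W$ consist of the elements whose address lies in $W$. Draw $q$ from $\nu$. If $q\in\Lambda$, redraw it from $\nu(\cdot\mid\Lambda_W)$, and fail if $\nu(\Lambda_W)=0$.*

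*Averaged over $W$, the result is within $\sqrt p$ of $\nu$. The probability that the first draw lies in $\Lambda$ and $\nu(\Lambda_W)<p^2$ is at most $2\sqrt p$.*

**Proof.** The variable $\xi=\nu(\Lambda_W)/p$ has mean $\nu(\Lambda)$ and variance at most $p$. Hence $\mathbb E|\xi-\nu(\Lambda)|\le\sqrt p$.

The measure $\nu\mathbf 1_{\Lambda_W}/p$ has expectation $\nu\mathbf 1_\Lambda$. Its $\ell_1$ distance from the measure produced by redrawing is $|\xi-\nu(\Lambda)|$. This proves the first claim. The second follows from $\nu(\Lambda)\mathbf 1[\xi<p]\le p+|\xi-\nu(\Lambda)|$. ∎

**Lemma 4** *Suppose that a simulator knows $\mu_e$, the popular cells, and independent $p$-samples $W_1,\dots,W_t$, with the contents of all these cells. It pays to read any other cell. It can output a query $q$ with the algorithm's answer on $q$, or fail, so that:*

1. *averaged over the samples, its output is within $4t\sqrt p$ of $\mu_e$, where failure counts as a separate outcome;*
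2. *unless it fails, every paid cell is owned by $e$ and probed by $q$.*

**Algorithm 2** Simulating a random query from $\mu_e$

Let $Q_0$ be the support of $\mu_e$. For $i=1,\dots,t$, put $\nu=\mu_e(\cdot\mid Q_{i-1})$ and do the following.

1. Partition $Q_{i-1}$ by the $i$-th probe. One class holds the queries that have finished or probe a popular cell. Each other address of $\nu$-mass above $p^2$ has its own class. The remaining queries form the class $\Lambda$.
2. Choose a class with its probability under $\nu$. Let $Q_i$ be that class, except that $\Lambda$ is replaced by $\Lambda_{W_i}$.
3. Fail if $\nu(Q_i)<p^2$. Otherwise, if an address with its own class was chosen, pay for that cell.

Return $q$ drawn from $\mu_e(\cdot\mid Q_t)$, with its answer.

**Proof of Lemma 4.** By induction, the simulator knows the contents of the first $i$ probes of every query in $Q_i$. It can therefore carry out each step and find the answer.

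Condition on $Q_{i-1}$, which is independent of $W_i$. By Lemma 3, performing step $i$ and then drawing from $\mu_e(\cdot\mid Q_i)$ gives a distribution within $\sqrt p+2\sqrt p+p^2\le4\sqrt p$ of $\nu$. The term $p^2$ covers failure in the first class. Summing over $i$ proves the first claim.

Without failure, $\mu_e(Q_t)\ge p^{2t}=\theta$, and every query in $Q_t$ probes every paid cell. Paid cells are thus heavy for $e$. They are not popular by construction. ∎

### 5.3. Proof of Theorem 3

Asymptotic notation refers to $N\to\infty$. Since $\delta<1/2$, we have $t\ge1$, and we may assume $t\le P\le n^2$.

Use the sequence of Section 4.1. Each weight is now 1 with a small constant probability $\eta>0$, and 0 otherwise. Nonzero changes of weight need only coefficients $\pm1$. As $N=O(\sigma^n)$, we have $t_uw=O(\sigma^{1/(25n^2)})$. Hence $pt_uw=o(1)$.

For each $Z$, the subpath $\pi$ defines a view: $e$ is a pattern of $\pi$, and $\mu_e$ is uniform on the queries with $q_\pi=e$. Let $G$ be the event that the structure answers "not positive". Let $G_\pi$ be the event that it does so without probing a cell owned by $q_\pi$. We claim that

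$$\Pr[G_\pi]\le\delta+o(1).\qquad(3)$$

Put $m=\sigma^{|\pi|}$. Give a decoder $Z_\pi$ and the samples $W_i$. Send it the addresses and contents of the popular cells, and of the sampled cells written in the last $m$ rounds. By (A), the expected message length is

$$O\bigl(wtm(\sigma^{-2/5}+pPt_u)+1\bigr)=o(m).$$

By (B), the decoder can run Algorithm 2 until its first payment. For a uniform pattern $e$, let $D$ be the event that the simulation finishes without payment and answers "not positive". Lemma 4 gives

$$\Pr[D]\ge\Pr[G_\pi]-o(1).$$

If $\omega(e)=1$, every query in the support of $\mu_e$ is positive. Lemma 4 therefore also gives

$$\Pr[D\mid\omega(e)=1]\le\delta+o(1).$$

The $m$ weights are independent of each other and of what the decoder knew beforehand. The mutual information between $\omega(e)$ and all that the decoder knows, including $e$, is thus at most $o(m)/m$. By Pinsker's inequality, and since $\eta$ is constant, $\Pr[D\mid\omega(e)=1]=\Pr[D]+o(1)$. This proves (3).

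Of two distinct subpaths, one contains a node outside the other. Lemma 2 applies with $\gamma=1/\sigma$. With probability $1-o(1)$, the $P$ patterns $q_\pi$ therefore own pairwise disjoint sets of cells. In that case, if $G$ holds, each $\pi$ for which $G_\pi$ fails accounts for a separate probe. Hence

$$t\Pr[G]\ge\sum_\pi\bigl(\Pr[G]-\Pr[G_\pi]\bigr)-o(1)\ge P\,(\Pr[G]-\delta)-o(1).$$

Since $\Pr[G]\ge(1-P\eta)(1-\delta)$,

$$t\ge P\Bigl(1-\frac{\delta}{(1-P\eta)(1-\delta)}\Bigr)-o(1).$$

Choose $\eta$ small and then $N$ large. As $t$ is an integer, the theorem follows. ∎

The proof only switches patterns on and off. It therefore also applies to dictionary matching with insertions and deletions over large alphabets. Under the same assumptions, deciding deterministically whether a text of length $n$ contains a pattern needs $n(n+1)/2$ probes.

## 6. Lower Bound for a Fixed Model

We now show that Theorem 1 is optimal among bounds independent of $N$.

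**Theorem 4** *There is an absolute constant $c>0$ with the following property. Fix $n\ge h\ge2$, put $\varepsilon=c/n^5$, and let $N$ be sufficiently large. Suppose that models with coefficients $\pm1$ are stored in $N^{1+\varepsilon}$ cells of $w\le N^\varepsilon$ bits. Then classifying trees with at most $n$ nodes and height at most $h$, with error probability at most $1/3$, needs at least $cn\log h$ probes in the worst case.*

The hard input is a path with many leaves attached to its lowest node. Each leaf poses a search problem whose key is the path. We first analyze one search, following the probe elimination of Pătraşcu and Thorup (2006; 2007). We then show that the leaves cannot share the work.

### 6.1. One search

Fix $d\ge0$, let the integer $s$ tend to infinity, and put $B_r=s^{9^r}$. We define keys and random instances of rank $r\le d$.

In rank 0, the only key is the empty string. An instance is a fair bit, which is the *value* of that key. Its pattern set contains the empty string if the bit is 1, and is empty otherwise.

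In rank $r\ge1$, a *half* is a string $yx'$, where $y\in[B_r]$ and $x'$ is a key of rank $r-1$. A key consists of two halves. An instance consists of a fair bit $\beta$, a uniform half $\varphi$, and instances $I_1,\dots,I_{B_r}$ of rank $r-1$, all independent.

To draw a key *for this instance*, choose $y$ uniformly, draw $x'$ for $I_y$, and put $g=yx'$.

- If $\beta=0$, the key is $gg'$ with $g'$ a uniform half. The patterns are all $y'z$ with $y'\in[B_r]$ and $z$ a pattern of $I_{y'}$.
- If $\beta=1$, the key is $\varphi g$. The patterns are all such strings preceded by $\varphi$.

The value of the key is that of $x'$ in $I_y$. Induction on $r$ gives the following facts.

- Keys have length $2^{r+1}-2$, and there are at most $s^{3\cdot9^r}$ of them.
- An instance has at most $B_1\cdots B_r$ patterns.
- A drawn key has a pattern as a prefix exactly when its value is 1.
- For a random instance, the drawn key is uniform, its value and $\beta$ are fair bits, and the three are independent.

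Let $m_d\ge1$ and $m_{r-1}=m_rB_r$. A *scheme of rank $r$* receives $m_r$ independent instances and uses an independent public random string. It builds at most $sm_0$ cells of at most $s$ bits, and *advice* of expected length $o(m_r)$, which is free to read. Given a uniform $u\in[m_r]$ and a key $x$ drawn for instance $u$, it guesses the value. Its worst-case number of probes is bounded as $s\to\infty$.

**Lemma 5** *A scheme of rank $r$ with error probability at most $1/4+o(1)$ makes at least $(r+2)/4-o(1)$ probes in expectation.*

**Proof.** Given $u$ and the public string, the advice has $o(1)$ mutual information with instance $u$. By Pinsker's inequality and the last fact above, the value and $\beta_u$ are, up to distance $o(1)$, fair bits independent of the public string, the advice, $u$ and $x$. The scheme must therefore make a probe with probability at least $1/2-o(1)$. This settles $r=0$.

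For $r\ge1$, put $p_r=B_r^{-1/3}$. Given the public string and the advice, call a cell *frequent* for $(u,g)$ if it is the first probe on $(u,gg')$ for at least a $p_r^2$ fraction of the halves $g'$. There are at most $p_r^{-2}$ such cells.

We construct a scheme of rank $r-1$. Index its instances by pairs $(u,y)$. Draw all $\beta_u$ and $\varphi_u$ publicly, and build the rank-$r$ memory and advice. Extend the advice by the contents of a public $p_r$-sample $W$, and of the cells frequent for $(u,\varphi_u)$ for every $u$. The expected added length is at most

$$p_rs^2m_0+sm_rp_r^{-2}=m_{r-1}\bigl(s^2B_1\cdots B_{r-1}+s\bigr)B_r^{-1/3}=o(m_{r-1}).$$

On the query $((u,y),x')$, put $g=yx'$.

- If $\beta_u=1$, run the old scheme on $(u,\varphi_ug)$. Its first probe is free if it is frequent.
- If $\beta_u=0$, draw $g'$ by Lemma 3. Here $\nu$ is uniform, and $\Lambda$ consists of the halves that lead to a first probe not frequent for $(u,g)$. Run the old scheme on $(u,gg')$. Its first probe is free if it is not frequent. If the draw fails, answer arbitrarily.

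The simulated query is within $\sqrt{p_r}$ of the correct distribution, so the error changes by $o(1)$.

Whether the first probe exists, and whether it is frequent, depends only on the public string, the old advice, $u$ and $x$. These events are nearly independent of $\beta_u$. We therefore save the first probe in half of the cases where it exists, up to $o(1)$. The expected cost falls by at least $1/4-o(1)$, and induction completes the proof. ∎

### 6.2. Proof of Theorem 4

With a constant number of independent copies, reduce the error to $1/100$. Let $t\ge1$ be the resulting number of probes. We may assume $t\le n\log h$.

*Parameters.* Let $k=\lfloor n/2\rfloor$, and let $d$ be the largest integer with $2^{d+1}\le\max(2,h/2)$. Put

$$V=s^{3\cdot9^d},\qquad m_d=\sigma=V^{100t}.$$

The number $U$ of keys of rank $d$ is at most $V$. Also $s^2m_0\le\sigma V$, and the parameter $p$ of Section 5.1 equals $V^{-5}$.

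We have $m_0=s^\kappa$ with $\kappa\le303\,t\,9^d=O(n^5)$. Choose $s$ maximal with $4n^2m_0\le N$. If $c$ is small, then $\varepsilon\le1/(2\kappa)$. For large $N$, the memory then has at most $sm_0$ cells of at most $s$ bits.

*The model and the inputs.* Give $k$ leaves disjoint alphabets of size $\sigma$, distinct from the symbols of keys. For every leaf label $a$, draw an independent instance $I_a$ of rank $d$. By Lemma 1, give weight 1 to $az$ for every pattern $z$ of $I_a$. The model has at most $N$ nodes.

An input consists of a root with a special label, a path below it that spells a key $x$ upward, and $k$ leaves $a_1,\dots,a_k$ under the lowest node. It has at most $n$ nodes and height at most $h$. It is positive exactly when $x$ has a pattern of some $I_{a_i}$ as a prefix.

*A symmetric distribution.* Let $\psi_a(x)$ be $2U$ times the probability that a key drawn for $I_a$ equals $x$ and has value 0. Over the choice of $I_a$, it has mean 1 and lies in $[0,2U]$. Its average $\zeta_i(x)$ over the labels of leaf $i$ has mean 1 and variance at most $2U/\sigma=o(1)$.

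Let $\nu_{i,x}(a)=\psi_a(x)/(\sigma\zeta_i(x))$ on these labels, and take $\nu_{i,x}$ uniform if $\zeta_i(x)=0$. In the distribution $\mathcal S$, the key $x$ is uniform and the labels $a_i$ are drawn independently from $\nu_{i,x}$.

With probability $1-o(1)$, all $\zeta_i(x)$ are at least $1/2$. The input then has $f=0$, and all $\nu_{i,x}(a)\le4U/\sigma$.

Fix the instances, the coins and $x$. Leaf $j$ defines a view, in which $\mu_a$ sets $a_j=a$ and draws the other leaves as in $\mathcal S$. By Lemma 2 with $\gamma=4U/\sigma$, the leaves own pairwise disjoint sets with probability $1-o(1)$ under $\mathcal S$. For a uniform $j$, it follows that

$$\mathbb E_{\mathcal S}[\text{number of probed cells owned by }a_j]\le t/k+o(1).\qquad(4)$$

*A scheme for one search.* Given $\sigma$ instances of rank $d$, choose a uniform leaf $j$ publicly and assign the instances to its labels. All other instances, all coins, and the samples $W_i$ are public. The advice gives the popular cells of leaf $j$ for every $x$, with their contents, and the contents of the samples. Its expected length is

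$$O\bigl(Ut\sigma^{3/5}s+tp\sigma V\bigr)=o(\sigma).$$

On the query $(a,x)$, run Algorithm 2 with $\mu_a$. This distribution depends only on $a$, $x$ and public data. Return 1 if the simulation answers "positive", fails, or tries to pay for more than $10t/k$ cells. Otherwise return 0.

If the value is 1, every input in the support of $\mu_a$ is positive. The error probability is then at most $1/100+o(1)$.

Now condition on value 0, and draw the other leaves from $\mu_a$. Up to an event of probability $o(1)$, the joint law of the instances, $j$ and the input has density $\zeta_j(x)$ with respect to $\mathcal S$ with an independent uniform $j$. Since $\mathbb E|\zeta_j(x)-1|=o(1)$, the two laws are within $o(1)$. By Lemma 4, (4) and Markov's inequality, the error probability is at most $1/100+1/10+o(1)$.

Lemma 5 now gives $10t/k\ge(d+2)/4-o(1)$. Since $k\ge n/3$ and $d+3>\log h$, we obtain $t=\Omega(n\log h)$. ∎

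## 7. Related Work

Theorem 1 assembles known ideas. Extending a match by a label at its front is backward search, used for trees by Ferragina et al. (2005) and for matching statistics by Ohlebusch et al. (2010). Inenaga (2020) supports such transitions on tries in linear space, at a cost that depends on the alphabet size. Algorithm 1 is the fat binary search of Belazzougui et al. (2009). Kriege et al. (2017) compare explicit and implicit feature maps algorithmically. We know of no earlier cell-probe lower bound stated for prediction with these kernels.

Section 4 uses the chronogram of Fredman and Saks (1989) and the cell sampling of Panigrahy et al. (2010), combined through long weights as by Larsen (2012). Hiding a set inside a random sample is familiar from work on sunflowers (Alweiss et al., 2020).

For paths, long coefficients and worst-case insertion time, the order $\Omega(n^2)$ can also be derived from Larsen's range counting bound. One writes the two coordinates in a large base on either side of a separator. Theorem 2 adds the optimal constant, every shape, and amortization. That reduction does not give Theorem 3.

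For one-bit answers, the marked ancestor bound of Alstrup et al. (1998) corresponds to the subpaths starting at a single node. Larsen et al. (2018) proved superlogarithmic bounds for Boolean dynamic problems. Ko (2026) obtains $\Omega((\log N/\log\log N)^2)$ for several more, including dictionary matching inside a long stored text. These bounds are in terms of the stored data, whereas Theorem 3 gives the exact cost of a short input.

Dynamic dictionary matching has algorithms with near-linear or linear dependence on the text (Amir et al., 1995; Sahinalp & Vishkin, 1996). Our hard texts have $\Theta(\log N)$ bits, so Theorem 3 does not conflict with bounds that carry a factor growing with $N$ or the alphabet. The separation of heavy probes from the others follows Katz and Trevisan (2000).

Lemma 5 is a version of the predecessor lower bound of Pătraşcu and Thorup, included for completeness. Batches of searches were studied in restricted external-memory models by Bender et al. (2014). In Section 6.2, all searches share one key and only their disjunction is returned.

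## 8. Conclusion

We determined the best prediction time for the subpath kernel among bounds independent of the model size, for large alphabets and signed coefficients. For a fixed model in near-linear space, the quadratic bound improves to $\Theta(n\log n)$ and no further. With $N^{o(1)}$-time insertions, the explicit feature vector is optimal for every input shape.

The lower bounds concern inputs that are small relative to the model. We have not determined the full trade-off for larger inputs, or the online cost over a constant alphabet. It also remains open whether Theorem 3 holds throughout the range of Theorem 2.
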